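\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\Mc}{\mathcal M}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Sb}{\mathbb S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\vol}{vol}

\title{\bf Spatial Signs Suffice for PCA of Centered Unimodal Elliptical Data in the High-Privacy Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

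\begin{document}
\maketitle

\begin{abstract}
Kim and Jung proposed a differentially private principal component analysis (PCA) for elliptical distributions with a decreasing density generator. Their method keeps directions and lets the analyst choose how to weight radii. We determine how much any private mechanism can gain from the radii. Consider a known center, a compact set of dispersion matrices with a common determinant, a bounded loss, and contamination in total variation. As $n\to\infty$ with $n(e^\eps-1)$ and $n\delta$ fixed, the $(\eps,\delta)$-private minimax risk has exactly the same limit for every decreasing generator. This limit is attained from spatial signs alone, and it is a lower bound at every finite $n$. Consequently, the Gaussian privacy cost of spiked PCA must be paid under each decreasing generator, even one with infinite Fisher information. With an unknown center, signs of paired differences reach the limit at the price of a factor two in budget and contamination. For an absolutely continuous generator that is not decreasing, the radii are worth an explicit factor in the budget, which we show to be asymptotically exact for purely private spiked PCA. More generally, in a totally bounded model, a statistic loses nothing in the high-privacy limit if and only if it preserves total variation distances.
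\end{abstract}

\section{Introduction}

Principal component analysis (PCA) is often applied to data that are both sensitive and heavy-tailed. Differential privacy (DP) addresses the first concern, and elliptical distributions are a standard model for the second. Such a distribution has density proportional to $\omega(\|\Sigma^{-1/2}(x-\mu)\|_2)$. The dispersion matrix $\Sigma$ determines the principal components, and the \emph{generator} $\omega$ determines the tails.

\citet{kim} proposed a private PCA for this model, called $g$-DPPCA. They transform each difference of two observations by a bounded map $g(t)=\xi(\|t\|_2)\,t/\|t\|_2$, average the outer products, and add Gaussian noise. Their error bounds hold for every decreasing $\omega$. They leave undecided whether one should discard the radii, by taking the spatial sign $g_{sph}(t)=t/\|t\|_2$, or retain them in part by winsorizing. They also observe that their privacy term exceeds that of \citet{cai} by a power of the dimension, and point out that the smaller bound assumes sub-Gaussian data. Both issues lead to one question: what can a private mechanism gain from observing the radii and knowing their law?

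Without privacy it can gain a great deal. Spatial signs carry only a fraction $d/(d+2)$ of the Gaussian Fisher information about the eigenvectors \citep{tyler}. For the uniform distribution on a solid ellipsoid, whose generator is also decreasing, the signs have the same finite information, whereas the full observations have infinite information.

In this paper, we show that strong privacy removes this advantage completely. Suppose that the center is known, the loss is bounded, and $\Sigma$ ranges over a compact set of matrices with a common determinant. Let $n\to\infty$ with $n(e^\eps-1)$ and $n\delta$ fixed. Then the minimax risk converges to the same number for all decreasing generators, and spatial signs attain it (Theorem~\ref{thm:main}). This is an equality of risks, with no unspecified constants, and it persists under contamination. Since the limit is also the infimum over $n$, it gives finite-sample lower bounds. For $m\le d/2$ spikes with signal-to-noise ratio $\ell$, and for $\eps\le1$ and $\delta\le\eps/\sqrt{dm}$, every private mechanism has $\sin\Theta$ error at least of order
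\[
\min\left\{1,\ \frac{\sqrt{1+\ell}}{\ell}\left(\frac{d\sqrt m}{n\eps}+\alpha\right)\right\}
\]
under \emph{each} decreasing generator, where $\alpha$ is the contamination level (Theorem~\ref{thm:lower}). The mechanism may know $\omega$, $\mu$ and $\ell$.

The proof is a construction. Since signs are not a sufficient statistic, one cannot restore the radii one record at a time. We instead map the whole \emph{distribution} of the signs to a distribution on $\Rb^d$. The map is nonlinear and sends the law of the signs to the elliptical law. It is an isometry for total variation when $\omega$ is decreasing, and this is what preserves the privacy budget. Monotonicity, which \citet{kim} use to order eigenvalues, thus also marks the boundary of our result. For other generators the radii multiply the budget by at most an explicit factor $V(\omega)>1$. For absolutely continuous $\omega$, this factor is asymptotically attained in purely private spiked PCA (Theorem~\ref{thm:V}). The construction extends to any totally bounded model and any statistic that preserves total variation distances, and this condition is necessary (Theorem~\ref{thm:general}).

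The lower bounds for private spiked PCA that we know of are proved on Gaussian data \citep{liu,cai,li,feldman}, where the privacy term displayed above is known and is attained up to logarithms \citep{cai,dungler}. They bound the worst case over all elliptical laws, but do not exclude a faster rate for any particular non-Gaussian generator. That total variation replaces Fisher information under strong privacy is also a known theme. It appears in the lower bounds of \citet{barber}, in the simple hypothesis tests of \citet{canonne}, and in the instance-optimality results of \citet{mcmillan} and \citet{asi24}. Those works characterize rates through pairs of distributions. We compare entire experiments, exactly, for all bounded losses and for approximate as well as pure DP. To our knowledge, this comparison and its consequences for elliptical models are new. We make no claim of computational efficiency for our mechanisms.

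Sections~\ref{sec:dp} and~\ref{sec:not} fix terminology, and Section~\ref{sec:con} gives the construction. Section~\ref{sec:eff} derives the common limit, the error bounds, and a finite-sample counterpart for pure DP. Section~\ref{sec:beyond} treats other generators and other models. Proofs are collected in the appendix.

\subsection{Preliminaries on differential privacy}\label{sec:dp}

A mechanism $\Mc$ on $n$ records is $(\eps,\delta)$-DP \citep{dwork} if $\Pb(\Mc(S)\in E)\le e^\eps\,\Pb(\Mc(S')\in E)+\delta$ for all events $E$ and all datasets $S,S'$ that differ in one record. We compare different sample sizes on the following scale.

\begin{defn}
Let $N>0$ and $\Delta\ge0$. A mechanism on $n$ records has \emph{total budget} $(N,\Delta)$ if it is $(\eps,\delta)$-DP with $n(e^\eps-1)=N$ and $n\delta=\Delta$.
\end{defn}

For $\eps\le1$ we have $n\eps\le N\le2n\eps$. Fixing $N$ while $n\to\infty$ therefore keeps privacy terms of order $1/(n\eps)$ and removes sampling terms. We call this the \emph{high-privacy limit}. Write $\Mc[P]$ for the law of the output when the records are i.i.d.\ from $P$.

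\begin{defn}
A rule $P\mapsto Q_P$, which assigns an output law to each member of a convex set of distributions, is \emph{$(N,\Delta)$-stable} if, for all $P,P'$ and all events $E$,
\begin{equation}\label{eq:stable}
Q_P(E)+\Delta/N\le e^{N\TV(P,P')}\,\{Q_{P'}(E)+\Delta/N\}.
\end{equation}
\end{defn}

Applying \eqref{eq:stable} along ever finer subdivisions of the segment from $P$ to $P'$ gives
\begin{equation}\label{eq:lip}
\TV(Q_P,Q_{P'})\le(N+\Delta)\TV(P,P').
\end{equation}
The next fact is a version of a lemma of \citet{karwa}. We prove it because the constant matters here.

\begin{prop}\label{prop:stable}
If $\Mc$ has total budget $(N,\Delta)$, then $P\mapsto\Mc[P]$ is $(N,\Delta)$-stable.
\end{prop}

\subsection{Notation}\label{sec:not}

Throughout, $d\ge2$ and $\TV(P,P')=\sup_E|P(E)-P'(E)|$. We identify a density with its distribution. Densities on $\Sb^{d-1}$ are taken with respect to the uniform probability $du$, and $g_{sph}(0)$ is an arbitrary fixed unit vector. A generator is a function $\omega\ge0$ with $\int\omega(\|x\|_2)\,dx=1$, and \emph{decreasing} means non-increasing up to a null set. Dispersion matrices are positive definite with determinant one; a common scale is absorbed in $\omega$. We write $P^\omega_\Sigma$ for the law with density $\omega(\|\Sigma^{-1/2}x\|_2)$.

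An $m$-dimensional subspace is identified with its orthogonal projection, and $\Pi_\Sigma$ denotes the leading $m$-dimensional eigenspace of $\Sigma$. For two such projections, set
\[
\sin\Theta(\Pi,\Pi')=\|\Pi-\Pi'\|_2,\qquad z(\Pi,\Pi')=m-\tr(\Pi\Pi'),\qquad \rho_F=\sqrt{z/m}.
\]
Here $z$ is the sum of the squared sines of the principal angles, so $\rho_F\le\sin\Theta\le\sqrt z$, with equality when $m=1$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are positive and absolute.

\section{Proposed construction}\label{sec:con}

\subsection{Lifting a distribution of signs}

Describe $x\in\Rb^d$ by its sign $u=g_{sph}(x)$ and by the volume $s$ of the ball of radius $\|x\|_2$. Then $dx=ds\,du$. Define $w(s)=\omega(\|x\|_2)$, which is a probability density on $(0,\infty)$. In these coordinates, $P^\omega_\Sigma$ has density
\begin{equation}\label{eq:polar}
w\bigl(s/f_\Sigma(u)\bigr),\qquad f_\Sigma(u)=\|\Sigma^{-1/2}u\|_2^{-d}.
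\end{equation}
Integrating over $s$ shows that the sign has the angular Gaussian density $f_\Sigma$, whatever the generator. Formula \eqref{eq:polar} involves $\Sigma$ only through $f_\Sigma$, so we can substitute any other density.

\begin{defn}
The \emph{lift} of a probability density $f$ on $\Sb^{d-1}$ is the distribution $L_\omega f$ on $\Rb^d$ with density $w(s/f(u))$, read as zero where $f(u)=0$.
\end{defn}

To sample from $L_\omega f$, draw $u\sim f$ and an independent $Z\sim P^\omega_{I}$, and return $\|Z\|_2f(u)^{1/d}u$. Directions that occur more often are placed further from the origin. For example, if $Z$ is uniform on the unit ball, then $L_\omega f$ is uniform on the star-shaped set with radial function $f^{1/d}$.

Define
\[
V(\omega)=\int_0^\infty s\,|dw|(s),
\]
where $dw$ is the distributional derivative; set $V(\omega)=\infty$ if it is not a locally finite measure.

\begin{prop}\label{prop:lift}
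We have $V(\omega)\ge1$, with equality if and only if $\omega$ is decreasing. Moreover, $L_\omega f_\Sigma=P^\omega_\Sigma$, and if $V(\omega)<\infty$, then for all densities $f,f'$,
\[
\TV(f,f')\le\TV(L_\omega f,L_\omega f')\le V(\omega)\TV(f,f').
\]
\end{prop}

Thus the lift is an isometry for the Gaussian, every multivariate $t$, and the uniform law on an ellipsoid. It matters that this holds for all densities, including those outside the model, because privacy must hold for all datasets.

\subsection{Simulating a private mechanism from signs}

Let $\Mc$ be any mechanism on $n$ points of $\Rb^d$. Fix $\tau\in(0,1)$ and a finite partition of the sphere into cells of positive measure. Given $k$ signs, the mechanism $\Mc^{sph}$ proceeds as follows.
\begin{enumerate}
\item Compute the histogram density $\hat h$ of the signs, and set $\hat f=(1-\tau)\hat h+\tau$.
\item Draw $n$ independent points from $L_\omega\hat f$.
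\item Release the output of $\Mc$ on these points.
\end{enumerate}
Sampling from a smoothed histogram is a known privacy device \citep{wasserman}. The new step is the lift.

\begin{prop}\label{prop:sim}
Let $V=V(\omega)<\infty$, let $\Sc$ be a compact set of dispersion matrices, and let $\Mc$ have total budget $(N,\Delta)$. For every $\gamma>0$, one can choose $\tau$ and the partition so that the following hold for all large $k$.
\begin{enumerate}
\item $\Mc^{sph}$ has total budget $(VN,V\Delta)$.
\item If $\Sigma\in\Sc$ and a law $\nu$ on the sphere satisfies $\TV(\nu,f_\Sigma)\le\alpha$, then $\TV(\Mc^{sph}[\nu],\Mc[P])\le\gamma$ for some $P$ with $\TV(P,P^\omega_\Sigma)\le V\alpha$.
\end{enumerate}
\end{prop}

The proof takes $k$ larger than the number of cells, which is in general exponential in $d$. This limits the use of $\Mc^{sph}$ as an algorithm, but it costs nothing in the lower bounds.

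\section{Limits of efficiency and robustness}\label{sec:eff}

\subsection{Model and common limit}

Fix a compact set $\Sc$ of dispersion matrices and a loss $\mathcal L(y,\Sigma)\in[0,1]$ that is measurable in the output $y$. For $\alpha\in[0,1]$, define
\[
R_n^\omega(N,\Delta,\alpha)=\inf_{\Mc}\ \sup_{\Sigma\in\Sc}\ \sup_{P:\,\TV(P,P^\omega_\Sigma)\le\alpha}\ \int\mathcal L(y,\Sigma)\,\Mc[P](dy).
\]
The infimum runs over all mechanisms on $n$ records with total budget $(N,\Delta)$, and these may depend on $\omega$. Define $R_n^{sph}$ in the same way for records on the sphere, with $f_\Sigma$ in place of $P^\omega_\Sigma$.

\begin{thm}\label{thm:main}
The limit $R^*(N,\Delta,\alpha)=\lim_{n\to\infty}R_n^{sph}(N,\Delta,\alpha)$ exists. For every decreasing generator $\omega$,
\begin{equation}\label{eq:main}
\inf_{n\ge1}R_n^\omega(N,\Delta,\alpha)=\lim_{n\to\infty}R_n^\omega(N,\Delta,\alpha)=R^*(N,\Delta,\alpha).
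\end{equation}
For every generator with $V=V(\omega)<\infty$ and every $n$,
\begin{equation}\label{eq:mainV}
R_n^\omega(N,\Delta,\alpha)\ge R^*(VN,V\Delta,\alpha/V).
\end{equation}
\end{thm}

In the high-privacy limit, Gaussian, Cauchy and uniform data are therefore equally difficult. No weighting of the radii, and no knowledge of their law, lowers the minimax risk. The theorem also transfers results between generators. If an upper bound holds for one decreasing generator at one sample size, it holds for all of them in the limit. If a lower bound in terms of $(N,\Delta,\alpha)$ holds for one of them in the limit, it holds for all of them at every sample size.

\citet{kim} remove an unknown center by taking differences. Let $R_n^{all}$ be the minimax risk when the supremum also runs over all centers and all generators, decreasing or not.

\begin{cor}\label{cor:center}
For every $n$,
\[
R^*(N,\Delta,\alpha)\le R_{2n}^{all}(N,\Delta,\alpha)\le R_n^{sph}\bigl(N/2,\Delta/2,\alpha(2-\alpha)\bigr).
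\]
The right side tends to $R^*(N/2,\Delta/2,\alpha(2-\alpha))$, and it uses only the signs of $n$ disjoint differences.
\end{cor}

We do not know whether any loss from the unknown center is necessary.

\subsection{Error bounds for subspace recovery}

The \emph{spiked model} consists of the matrices $\Sigma\propto I_d+\ell\Pi$, where $\ell>0$ is fixed and $\Pi$ ranges over all projections of rank $m\le d/2$. Put
\[
\kappa=\ell/\sqrt{1+\ell}.
\]

\begin{thm}\label{thm:lower}
Consider the spiked model with any generator satisfying $V(\omega)<\infty$. Let $0<\eps\le1$ and $0\le\delta\le\eps/\sqrt{dm}$. For every $n$, every $(\eps,\delta)$-DP estimator $\widehat\Pi$ of rank $m$ satisfies
\[
\sup_{\Sigma}\ \sup_{P:\,\TV(P,P^\omega_\Sigma)\le\alpha}\Eb\sin\Theta(\widehat\Pi,\Pi_\Sigma)\gtrsim\min\left\{1,\ \frac1{V(\omega)\,\kappa}\left(\frac{d\sqrt m}{n\eps}+\alpha\right)\right\}.
\]
For $\alpha=0$, the bound also holds for the smaller loss $\rho_F$.
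\end{thm}

For Gaussian data the order of the privacy term is known, as discussed in the introduction. The point of Theorem~\ref{thm:lower} is that one constant serves for all decreasing generators, although their Fisher information is unbounded. The next example shows that the privacy term is sharp, and that a term of order $n^{-1/2}$ cannot be added.

\begin{prop}\label{prop:unif}
In the spiked model, let the data be uniform on the ellipsoid $\{x:x^\top\Sigma^{-1}x\le1\}$. If $\eps\le1$ and $n\eps\ge Cdm\log(2+\ell m)$, then an $\eps$-DP estimator satisfies
\[
\sup_\Sigma\Eb\rho_F(\widehat\Pi,\Pi_\Sigma)\lesssim\frac{d\sqrt m}{\kappa\,n\eps}.
\]
\end{prop}

By Theorem~\ref{thm:main}, this single example settles the limit for every decreasing generator. For the loss $\rho_F$, $N\ge Cdm\log(2+\ell m)$ and $\Delta\le N/(2\sqrt{dm})$,
\begin{equation}\label{eq:rate}
R^*(N,\Delta,0)\asymp\min\{1,\ d\sqrt m/(\kappa N)\}.
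\end{equation}

\begin{remark}
We compare these bounds with $g_{sph}$-DPPCA. At a fixed confidence level, its privacy term is $\sqrt{d\log(1/\delta)}/\{(\phi_m-\phi_{m+1})n\eps\}$, where the $\phi_j$ are the eigenvalues of the Kendall's tau matrix. Let $\lambda_j$ be the eigenvalues of $I_d+\ell\Pi$. The integral representation of \citet{durre} and the inequality $1+x\le e^x$ give
\[
\phi_m-\phi_{m+1}=\int_0^\infty\frac{\ell\,\prod_j(1+2t\lambda_j)^{-1/2}}{(1+2t\lambda_m)(1+2t\lambda_{m+1})}\,dt\ge\frac{\ell}{3(d+m\ell)}.
\]
Apart from $\sqrt{\log(1/\delta)}$, the ratio of that privacy term to ours is therefore $O(x^{1/2}+x^{-1/2})$, where $x=m(1+\ell)/d$. When $x\asymp1$, it cannot be improved by more than the logarithmic factor under any decreasing generator. When $m=1$ and $\ell=d^a$ with $0\le a<1$, the ratio is the factor $d^{(1-a)/2}$ in Remark~3.1 of \citet{kim}. By \eqref{eq:rate} and Corollary~\ref{cor:center}, this factor can be removed in the high-privacy limit, for $N\gtrsim d\log d$, without any tail assumption.
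\end{remark}

\subsection{A finite-sample comparison under pure privacy}

For $\delta=0$, signs compete with the full data at a comparable sample size, up to an additive sampling error. The following result allows arbitrary structural constraints on $\Sigma$, such as sparsity, and it allows adversarial corruption.

\begin{thm}\label{thm:finite}
Let $\Sc$ be any set of dispersion matrices with $\lambda_m/\lambda_{m+1}\ge1+\ell$. Let $v\le d(d+1)/2$ be the VC dimension of the sets $\{f_\Sigma>f_{\Sigma'}\}$, $\Sigma,\Sigma'\in\Sc$. Let $\eps\le1$. Suppose that, for some decreasing $\omega$, an $\eps$-DP estimator based on $n$ draws from $P^\omega_\Sigma$ has $\sin\Theta$ error at most $\eta$ with probability at least $1/2$, for every $\Sigma\in\Sc$.

Then there is an $\eps$-DP estimator $\widehat\Pi$ on $16n$ records, using only the signs of $8n$ disjoint differences, with the following property. Draw the records from an elliptical law with any center, any generator and $\Sigma\in\Sc$, and let an adversary who sees them replace an $\alpha$-fraction. If $\beta\in(0,1)$ and
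\[
t:=\alpha+\sqrt{\frac{v+\log(2/\beta)}{n}}+\frac{\log(2/\beta)}{n\eps}\le c,
\]
then $\sin\Theta(\widehat\Pi,\Pi_\Sigma)\le\eta+Ct/\kappa$ with probability at least $1-\beta$.
\end{thm}

The proof combines Proposition~\ref{prop:lift} with the minimum distance method of \citet{yatracos}, and with an extension argument in the spirit of \citet{borgs} and \citet{asi23}. We have no analogue for $\delta>0$.

\section{Beyond decreasing generators}\label{sec:beyond}

\subsection{The value of the radii}

By \eqref{eq:mainV}, the radii are worth at most a factor $V(\omega)$ in the budget. For PCA this factor is attained.

\begin{thm}\label{thm:V}
Fix $d,m,\ell$ in the spiked model, and use the loss $\sin\Theta$. Let $\omega$ be locally absolutely continuous on $(0,\infty)$, with $V=V(\omega)<\infty$. For every $\gamma\in(0,1)$ and all sufficiently large $N$,
\[
R^*(VN,0,0)\le\inf_nR_n^\omega(N,0,0)\le(1+\gamma)\,R^*\bigl((1-\gamma)VN,0,0\bigr).
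\]
\end{thm}

For example, the generator $\omega(r)\propto r^qe^{-r^2/2}$ has $V(\omega)=\Eb|\chi^2_{d+q}-q|/d$. This equals one in the Gaussian case $q=0$, exceeds one for $q>0$, and diverges as $q\to\infty$. Hence no lower bound of order $1/N$ holds with a constant common to all elliptical laws. The mechanism in the proof makes little use of the radius. After a pilot estimate, it reflects the sign of each observation that falls where the generator increases.

\subsection{Sufficiency in general models}

Let $\{P_\theta\}$ be a model on a standard Borel space, and let $T$ be a statistic with values in another such space.

\begin{defn}
The statistic $T$ is \emph{sufficient in the high-privacy limit} if, for every mechanism $\Mc$ with total budget $(N,\Delta)$ and every $\gamma>0$, there is a mechanism $\Mc'$ on some number of values of $T$, with the same total budget, such that
\[
\sup_\theta\TV\bigl(\Mc[P_\theta],\Mc'[P_\theta\circ T^{-1}]\bigr)\le\gamma.
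\]
\end{defn}

\begin{thm}\label{thm:general}
Suppose that $\{P_\theta\}$ is totally bounded in total variation. Then $T$ is sufficient in the high-privacy limit if and only if
\begin{equation}\label{eq:tvsuff}
\TV(P_\theta\circ T^{-1},P_{\theta'}\circ T^{-1})=\TV(P_\theta,P_{\theta'})\quad\text{for all }\theta,\theta'.
\end{equation}
The same is true if the definition is restricted to $\Delta=0$.
\end{thm}

In a dominated model, classical sufficiency amounts to preserving $\|P_\theta-aP_{\theta'}\|_1$ for every $a>0$. Under strong privacy only $a=1$ is needed. The proof also gives a counterpart of the factorization theorem. For a finite model in which $T$ has density $f_\theta$, condition \eqref{eq:tvsuff} allows the density of the data to be written as $H(x,f_\theta(T(x)))$, where $H$ is non-decreasing in its second argument. Classical sufficiency is the case where $H$ is linear in that argument, and \eqref{eq:polar} is a nonlinear example.

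\appendix
\section{Omitted proofs}

\subsubsection*{Proof of Proposition \ref{prop:stable}}
\begin{proof}
Let $\varphi(S)=\Pb(\Mc(S)\in E)+\Delta/N$. Since $\delta=(e^\eps-1)\Delta/N$, privacy gives $\varphi(S)\le e^\eps\varphi(S')$ for neighboring datasets. Integrate out all records but one, under any product law. The resulting function $\psi\ge0$ satisfies $\sup\psi\le e^\eps\inf\psi$. With $t=\TV(P,P')$,
\[
\int\psi\,dP\le\int\psi\,dP'+t(e^\eps-1)\inf\psi\le\Bigl(1+\frac{Nt}n\Bigr)\int\psi\,dP'.
\]
Change the laws of the $n$ records one at a time, and use $(1+Nt/n)^n\le e^{Nt}$.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:lift}}
\begin{proof}
Suppose that $V(\omega)<\infty$ or that $\omega$ is decreasing. In either case a version of $w$ has a limit at infinity, which must be zero. With $\pi(dt)=-t\,dw(t)$, we obtain Khinchin's representation
\[
w(s)=\int t^{-1}\mathbf 1\{s<t\}\,\pi(dt)\quad\text{for almost every }s.
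\]
Integration over $s$ shows that the signed measure $\pi$ has total mass one. Its variation norm is $V(\omega)$. Hence $V(\omega)\ge1$, with equality exactly when $\pi\ge0$, that is, when $\omega$ is decreasing.

For $a\ge b\ge0$ and almost every $s$,
\[
w(s/a)-w(s/b)=\int t^{-1}\mathbf 1\{tb\le s<ta\}\,\pi(dt).
\]
The integral of this function over $s$ is $a-b$, and the integral of its absolute value is at most $V(\omega)(a-b)$. Apply this to the pair $f(u),f'(u)$ and integrate over $u$. The identity $L_\omega f_\Sigma=P^\omega_\Sigma$ is \eqref{eq:polar}.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:sim}}
We first prove a converse of Proposition~\ref{prop:stable}.

\begin{lem}\label{lem:hist}
Let $\{f_\theta\}$ be a totally bounded family of probability densities on a standard Borel probability space. Let $f\mapsto Q_f$ be an $(N,\Delta)$-stable rule on all probability densities, and let $\gamma>0$. For all large $k$, some mechanism $\Mc'$ on $k$ records has total budget $(N,\Delta)$ and the following property. For every $\theta$, $\alpha$ and law $P$ with $\TV(P,f_\theta)\le\alpha$, there is a density $f$ with $\TV(f,f_\theta)\le\alpha$ and $\TV(\Mc'[P],Q_f)\le\gamma$.
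\end{lem}
\begin{proof}
For a partition into $J$ cells of positive measure, let $AP$ be the density that is constant on each cell and gives it the same mass as $P$. The map $A$ is a contraction in total variation. Along a refining sequence of partitions that generates the $\sigma$-field up to null sets, $Af\to f$ in $L^1$. The convergence is uniform on totally bounded sets. Given $\tau\in(0,1)$, we may therefore assume that $\TV(Af_\theta,f_\theta)\le\tau$ for all $\theta$.

Let $\widehat P$ be the empirical measure, set $\hat f=(1-\tau)A\widehat P+\tau$, and let $\Mc'$ draw from $Q_{\hat f}$. Changing one record moves $\hat f$ by at most $(1-\tau)/k$. For large $k$, we have $e^{N(1-\tau)/k}\le1+N/k$, so \eqref{eq:stable} gives
\[
Q_{\hat f}(E)\le(1+N/k)\,Q_{\hat f'}(E)+\Delta/k
\]
for neighboring datasets. This is the required budget.

Next, $\TV(AP,f_\theta)\le\alpha+\tau$. Hence some $f$ on the segment from $f_\theta$ to $AP$ satisfies $\TV(f,f_\theta)\le\alpha$ and $\TV(f,AP)\le\tau$. By Cauchy--Schwarz, $\Eb\TV(A\widehat P,AP)\le\sqrt{J/k}$. It follows from \eqref{eq:lip} that
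\[
\TV(\Mc'[P],Q_f)\le(N+\Delta)\,\Eb\TV(\hat f,f)\le(N+\Delta)\bigl(2\tau+\sqrt{J/k}\bigr).
\]
Choose $\tau$ small and then $k$ large.
\end{proof}

\begin{proof}[Proof of the proposition]
By Propositions~\ref{prop:stable} and~\ref{prop:lift}, the rule $f\mapsto\Mc[L_\omega f]$ is $(VN,V\Delta)$-stable. The family $\{f_\Sigma:\Sigma\in\Sc\}$ is compact in $L^1$, and the mechanism of Lemma~\ref{lem:hist} is $\Mc^{sph}$. Take $P=L_\omega f$, where $f$ is the density provided by the lemma.
\end{proof}

\subsubsection*{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:center}}
\begin{proof}
For every $n$,
\[
\limsup_{k\to\infty}R_k^{sph}(VN,V\Delta,\alpha/V)\le R_n^\omega(N,\Delta,\alpha)\le R_n^{sph}(N,\Delta,\alpha).
\]
The first inequality follows from Proposition~\ref{prop:sim}, because the loss lies in $[0,1]$ and $\gamma$ is arbitrary. The second holds because taking signs preserves neighbors and does not increase total variation. With $V=1$, these inequalities give
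\[
\limsup_kR_k^{sph}\le\inf_nR_n^\omega\le\inf_nR_n^{sph}.
\]
So $R_n^{sph}$ converges to $\inf_nR_n^\omega$, and $R_n^\omega$ is squeezed to the same limit. This proves \eqref{eq:main}. The first inequality then gives \eqref{eq:mainV}.

The lower bound in the corollary follows by restricting to centered Gaussians. For the upper bound, the difference of two independent elliptical vectors is $\Sigma^{1/2}$ times a spherical vector with no atom at zero, so its sign has density $f_\Sigma$. If two laws are within $\alpha$ in total variation, their twofold products are within $1-(1-\alpha)^2$. Finally, each record enters one difference. A mechanism with total budget $(N/2,\Delta/2)$ on the $n$ signs thus has total budget $(N,\Delta)$ on the $2n$ records.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:lower}}
The next lemma relates total variation to principal angles.

\begin{lem}\label{lem:tv}
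Let $\Sigma,\Sigma'$ both satisfy $\lambda_m/\lambda_{m+1}\ge1+\ell$, and let $z=z(\Pi_\Sigma,\Pi_{\Sigma'})$. Then
\[
\TV(f_\Sigma,f_{\Sigma'})\ge\min\{1,\kappa\sqrt z\}/200.
\]
In the spiked model, also $\TV(f_\Sigma,f_{\Sigma'})\le\kappa\sqrt z/2$.
\end{lem}
\begin{proof}
By Proposition~\ref{prop:lift}, the distance equals that between the centered Gaussians with covariances $\Sigma$ and $\Sigma'$. In the spiked model, their Kullback--Leibler divergence is $\kappa^2z/2$, and Pinsker's inequality gives the upper bound.

Let $a_i$ be the eigenvalues of $\Sigma^{-1}\Sigma'$, and let $b^2=\sum_i(a_i-1)^2$. Theorem~1.1 of \citet{devroye} states that the Gaussian distance is at least $\min\{1,b\}/100$. Write $(\lambda_i,u_i)$ and $(\lambda_j',u_j')$ for the eigenpairs. Since $(\lambda_m/\lambda'_{m+1})(\lambda'_m/\lambda_{m+1})\ge(1+\ell)^2$, we may assume by symmetry that $\lambda_m/\lambda'_{m+1}\ge1+\ell$. Then
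\[
\sum_i\frac{(a_i-1)^2}{a_i}=\tr(\Sigma^{-1}\Sigma')+\tr(\Sigma'^{-1}\Sigma)-2d=\sum_{i,j}\frac{(\lambda_i-\lambda_j')^2}{\lambda_i\lambda_j'}(u_i^\top u_j')^2\ge\kappa^2z,
\]
where we kept only the terms with $i\le m<j$. If $b\le1/2$, the left side is at most $2b^2$. Hence $b\ge\min\{1,\kappa\sqrt z\}/2$ in all cases.
\end{proof}

\begin{proof}[Proof of the theorem]
We bound the risk for $k$ Gaussian records from $P_\Pi=\mathcal N(0,I_d+\ell\Pi)$ in terms of the total budget $(N,\Delta)$ alone, and then transfer the bound. Write $(\eps_k,\delta_k)$ for the privacy parameters and $p=m(d-m)$ for the dimension of the Grassmannian.

\emph{Two points.} Choose $\Pi,\Pi'$ with a single nonzero principal angle, whose sine is
\[
h=\min\bigl\{1,\ \kappa^{-1}\bigl(2\alpha+(N+\Delta)^{-1}\bigr)\bigr\}.
\]
By Lemma~\ref{lem:tv}, some mixture of $P_\Pi$ and $P_{\Pi'}$ is within $\alpha$ of $P_\Pi$ and within $1/\{2(N+\Delta)\}$ of $P_{\Pi'}$. By \eqref{eq:lip}, its output law is within $1/2$ of that of $P_{\Pi'}$. The triangle inequality shows that the two risks sum to at least $h/2$. So, for the loss $\sin\Theta$,
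\begin{equation}\label{eq:two}
R^*(N,\Delta,\alpha)\ge h/4.
\end{equation}

\emph{The dimension factor.} Let $d\ge3$ and $\alpha=0$. We use the score attack of \citet{score}, with $\Pi$ uniform on the Grassmannian. Choose an orthonormal basis $u_1,\dots,u_d$ whose first $m$ vectors span the range of $\Pi$. The unit-speed rotations of $u_i$ toward $u_j$, for $i\le m<j$, are geodesics whose velocities form an orthonormal frame. In this frame, the score $\dot l(X)=\nabla_\Pi\log P_\Pi(X)$ has coordinates $\frac\ell{1+\ell}(u_i^\top X)(u_j^\top X)$. It has mean zero and covariance $\kappa^2I_p$.

Along the same rotation, $z=z(\Pi,\widehat\Pi)$ has first derivative $-2u_i^\top\widehat\Pi u_j$ and second derivative $2(u_i^\top\widehat\Pi u_i-u_j^\top\widehat\Pi u_j)$. Summing over the frame gives
\[
\|\nabla z\|^2\le4z,\qquad\Lap z=2(p-dz),
\]
where $\Lap$ is the Laplacian in $\Pi$. For $\tau>0$, the smooth function $F=\sqrt{z+\tau}$ therefore satisfies $\|\nabla F\|\le1$ and $\Lap F\ge(p-1)/F-dF$. Integration by parts over $\Pi$ yields
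\begin{equation}\label{eq:ibp}
\Eb\Lap F=-\sum_{i=1}^k\Eb\langle\nabla F,\dot l(X_i)\rangle.
\end{equation}

Fix $\Pi$ and $i$. Let $Q_x$ be the law of $\widehat\Pi$ given $X_i=x$, and let $\bar Q$ be its average over $x\sim P_\Pi$. Privacy implies $|Q_x(E)-\bar Q(E)|\le(e^{\eps_k}-1)\bar Q(E)+\delta_k$ for every $E$. Integrating over the level sets of the positive and negative parts of a bounded function $\psi$ gives
\[
\Bigl|\int\psi\,d(Q_x-\bar Q)\Bigr|\le(e^{\eps_k}-1)\int|\psi|\,d\bar Q+2\delta_k\sup|\psi|.
\]
Take $\psi=\langle\nabla F,\dot l(x)\rangle$ and average over $x$. The average of $\int\psi\,d\bar Q$ is zero, that of $\int|\psi|\,d\bar Q$ is at most $\kappa$, and that of $\sup|\psi|$ is at most $\kappa\sqrt p$. By \eqref{eq:ibp} and Jensen's inequality,
\[
\frac{p-1}{\Eb F}-d\,\Eb F\le B:=\kappa(N+2\Delta\sqrt p).
\]
Hence $\Eb F\ge\min\{(p-1)/(2B),\sqrt{(p-1)/(2d)}\}$. Let $\tau\to0$ and use $p-1\ge md/4$. For the loss $\rho_F$, we obtain
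\begin{equation}\label{eq:dim}
R^*(N,\Delta,0)\ge\frac18\min\left\{1,\ \frac{d\sqrt m}{\kappa(N+2\Delta\sqrt p)}\right\}.
\end{equation}

\emph{Transfer.} The estimator in the theorem has $N\le2n\eps$ and $\Delta\sqrt p\le n\eps$. Apply \eqref{eq:mainV}, and take the larger of \eqref{eq:two} and \eqref{eq:dim} at $(VN,V\Delta,\alpha/V)$. If $d=2$, then $m=1$, the two losses agree, and \eqref{eq:two} suffices.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:unif}}
We use the following form of the entropy bounds of \citet{pajor}. For the uniform probability $\vol$ on the Grassmannian and $0<r\le\sqrt m$,
\begin{equation}\label{eq:vol}
(cr/\sqrt m)^p\le\vol\{\Pi':z(\Pi,\Pi')\le r^2\}\le(Cr/\sqrt m)^p,\qquad p=m(d-m).
\end{equation}
The upper bound extends trivially to larger $r$.

\begin{proof}
Let $O(\Pi')$ count the records outside the ellipsoid that corresponds to $\Pi'$. Draw $\widehat\Pi$ with density proportional to $W=e^{-\eps O/2}$. This is the exponential mechanism \citep{mcsherry}, so it is $\eps$-DP.

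Let $\Pi$ be the truth and set $r_0=p/(\kappa n\eps)$. We may assume that $r_0\le\sqrt m$, since otherwise the claim is trivial. The ellipsoids have equal volume, so $O(\Pi')$ is binomial with success probability $t(\Pi')$, the total variation distance between the two uniform laws. By Proposition~\ref{prop:lift}, this distance obeys the bounds of Lemma~\ref{lem:tv}. Since $1-e^{-\eps/2}\ge\eps/3$, we have $\Eb W(\Pi')\le e^{-n\eps t(\Pi')/3}$.

Let $\bar O$ be the average of $O$ over $B_0=\{\Pi':z(\Pi,\Pi')\le r_0^2\}$. It is a sum of independent variables in $[0,1]$, with total mean at most $n\kappa r_0/2$. Hence $\Eb e^{\eps\bar O/2}\le e^{p/2}$. Jensen's inequality gives $\int W\ge\vol(B_0)e^{-\eps\bar O/2}$. For any set $E$, use $x\le\sqrt x$ on $[0,1]$ and Cauchy--Schwarz to obtain
\[
\Pb(\widehat\Pi\in E)^2\le\Eb\Bigl[\int_EW\Bigr]\,\Eb\Bigl[\Bigl(\int W\Bigr)^{-1}\Bigr]\le\frac{e^{p/2}}{\vol(B_0)}\int_Ee^{-n\eps t/3}.
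\]

On $E=\{jr_0\le\sqrt z<(j+1)r_0,\ \kappa\sqrt z\le1\}$, the right side is at most $\{C(j+1)e^{-j/600}\}^p$, by \eqref{eq:vol}. Summing over $j\ge0$ shows that these sets contribute $O(r_0)$ to $\Eb\sqrt z$.

On $E=\{\kappa\sqrt z>1\}$, the right side is at most $(Cx)^pe^{-n\eps/600}$, where $x=\sqrt m/r_0=\kappa\sqrt m\,n\eps/p\ge1$. Since $\kappa^2\le\ell$, the assumption on $n\eps$ makes this at most $x^{-2}$. This set therefore contributes at most $\sqrt m/x=r_0$. Thus $\Eb\rho_F\lesssim r_0/\sqrt m\le d\sqrt m/(\kappa n\eps)$.
\end{proof}

The upper bound in \eqref{eq:rate} follows by taking $n=\lceil N\rceil$ and $\eps=\log(1+N/n)$, so that $n\eps\ge N/2$. The lower bound is \eqref{eq:dim}, or \eqref{eq:two} if $d=2$.

\subsubsection*{Proof of Theorem \ref{thm:finite}}
\begin{proof}
Put $N=2n\eps$, and let $\Sc_0$ be a countable dense subset of $\Sc$. By Propositions~\ref{prop:stable} and~\ref{prop:lift}, the output laws of the given estimator are mutually absolutely continuous. After discarding a null set, their densities satisfy
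\[
q_{\Sigma'}\le e^{N\TV(f_\Sigma,f_{\Sigma'})}q_\Sigma\qquad(\Sigma,\Sigma'\in\Sc_0).
\]
Let $\hat\nu$ be the empirical law of the $8n$ signs. Define $D(\Sigma')=\sup_E|\hat\nu(E)-\int_Ef_{\Sigma'}|$, where $E$ ranges over the sets $\{f_{\Sigma_1}>f_{\Sigma_2}\}$ with $\Sigma_1,\Sigma_2\in\Sc_0$. Draw $\widehat\Pi$ with density proportional to
\[
W(y)=\sup_{\Sigma'\in\Sc_0}e^{-2ND(\Sigma')}\,q_{\Sigma'}(y)\,\mathbf 1\{\sin\Theta(y,\Pi_{\Sigma'})\le\eta\}.
\]
Its integral is positive and at most $e^N$. One record changes each $D(\Sigma')$ by at most $1/(8n)$, and so changes $W$ by a factor of at most $e^{\eps/2}$. The mechanism is therefore $\eps$-DP.

Choose $\Sigma_0\in\Sc_0$ so close to the true $\Sigma$ that $\TV(f_{\Sigma_0},f_\Sigma)\le t$ and $\sin\Theta(\Pi_{\Sigma_0},\Pi_\Sigma)\le t/\kappa$. At most a $2\alpha$-fraction of the signs is corrupted. The Vapnik--Chervonenkis inequality bounds the uniform deviation of the clean signs by $C\sqrt{(v+\log(2/\beta))/n}$, with probability at least $1-\beta/2$. On that event, $D_0:=D(\Sigma_0)\le C_1t$. Set $t_0=4C_1t+\log(4/\beta)/N$. Then $t_0\lesssim t$, and $t_0\le1/200$ if $c$ is small.

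Call $y$ bad if $\sin\Theta(y,\Pi_{\Sigma_0})>\eta+200t_0/\kappa$. By Lemma~\ref{lem:tv}, every $\Sigma'$ that contributes to $W$ at a bad point has $t':=\TV(f_{\Sigma'},f_{\Sigma_0})\ge t_0$. Also $D(\Sigma')\ge t'-D_0$. Thus $W(y)\le e^{2ND_0-Nt_0}q_{\Sigma_0}(y)$ at bad points, whereas $\int W\ge e^{-2ND_0}/2$. The conditional probability of a bad output is at most $2e^{4ND_0-Nt_0}\le\beta/2$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:V}}
\begin{proof}
The first inequality is \eqref{eq:mainV}. For the second, write $P_\Pi$ and $f_\Pi$ for the elliptical law and the density of its sign. Constants in this proof may depend on $d,m,\ell,\omega,\gamma$. By Lemma~\ref{lem:hist}, applied on $\Rb^d$ with a Gaussian reference measure, it suffices to construct an $(N,0)$-stable rule with the stated risk.

\emph{A local contraction.} Fix $\Pi_0$, and put $f_0=f_{\Pi_0}$ and $J=I_d-2\Pi_0$. The reflection $J$ leaves $f_0$ invariant. Let $B=\{t:w'(t)>0\}$. Define a Markov kernel $K_{\Pi_0}$ from $\Rb^d$ to the sphere as follows. With probability $1-1/V$, ignore the input and draw from $f_0$. Otherwise, on input $(s,u)$, return $Ju$ if $s/f_0(u)\in B$, and return $u$ if not. Clearly
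\begin{equation}\label{eq:contr}
\TV(K_{\Pi_0}P,K_{\Pi_0}P')\le\TV(P,P')/V.
\end{equation}
We claim that, uniformly as $h=\|\Pi-\Pi_0\|_2\to0$,
\begin{equation}\label{eq:local}
\TV(K_{\Pi_0}P_\Pi,f_\Pi)=o(h).
\end{equation}

Write $f_\Pi/f_0=1+e$ and $G(a)=\int_Bw(t/a)\,dt$. By \eqref{eq:polar}, the density of $K_{\Pi_0}P_\Pi$ at $u$ is
\begin{equation}\label{eq:dens}
f_0(u)\Bigl[1+\frac1V\bigl\{e(u)-G(1+e(u))+G(1+e(Ju))\bigr\}\Bigr].
\end{equation}
The function $tw'(t)$ is integrable, and dilation is continuous in $L^1$. So $a\mapsto w(\cdot/a)$ is differentiable in $L^1$, and $G'(1)=-\int_Btw'(t)\,dt$. Since $-\int tw'=1$ and $\int t|w'|=V$, we get $G'(1)=-(V-1)/2$.

With $D=\Pi-\Pi_0$, we have $1+e(u)=\{1-b(u)u^\top Du\}^{-d/2}$, where $b(u)=\ell/(1+\ell-\ell u^\top\Pi_0u)$ is bounded and invariant under $J$. The identity $\Pi^2=\Pi$ gives $JD+DJ=2D^2$, so $JDJ=-D+O(h^2)$. Hence $e(u)=O(h)$ and $e(Ju)=-e(u)+O(h^2)$, uniformly. The expression in braces in \eqref{eq:dens} is therefore $Ve(u)+o(h)$, which proves \eqref{eq:local}.

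\emph{The rule.} Let $N_1=(1-\gamma)VN$. Choose a mechanism $\Mc$ on signs with total budget $(N_1,0)$ and maximum risk $r\le(1+\gamma/2)R^*(N_1,0,0)$. Given a distribution $P$, draw a pilot $\Pi_0$ with density proportional to $\exp\{-\gamma N\TV(P,P_{\Pi_0})/2\}$. Then draw the output from $\Mc[K_{\Pi_0}P]$. The first step is $(\gamma N,0)$-stable. For each $\Pi_0$, the second step is $(N_1/V,0)$-stable by \eqref{eq:contr}. The two likelihood ratio bounds multiply, so the rule is $(N,0)$-stable.

\emph{Its risk.} Let $P=P_\Pi$. Proposition~\ref{prop:lift} and Lemma~\ref{lem:tv} give $\TV(P_\Pi,P_{\Pi_0})\asymp h$. Together with \eqref{eq:vol}, this yields $\Pb(Nh>x)\le Ce^{-cx}$ for all $x>0$ and $N\ge1$. By \eqref{eq:local}, there are numbers $\zeta_N\to0$ such that $\TV(K_{\Pi_0}P_\Pi,f_\Pi)\le\zeta_Nh$ whenever $h\le N^{-1/2}$. For such a pilot, Proposition~\ref{prop:stable} bounds the conditional risk by $re^{VN\zeta_Nh}$. The total risk is thus at most
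\[
r\,\Eb e^{V\zeta_NNh}+Ce^{-c\sqrt N}=(1+o(1))\,r+Ce^{-c\sqrt N}.
\]
By \eqref{eq:two}, $R^*(N_1,0,0)\ge c/N$, so the last term is negligible. For large $N$, the risk is at most $(1+\gamma)R^*(N_1,0,0)$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:general}}
\begin{proof}
Suppose that $T$ is sufficient in the high-privacy limit for $\Delta=0$. Fix $\theta,\theta'$, and let $t$ be the left side of \eqref{eq:tvsuff}. Choose $E$ with $P_\theta(E)-P_{\theta'}(E)=\TV(P_\theta,P_{\theta'})$. Consider the mechanism on one record that returns $1$ with probability $\{1+N\mathbf 1_E(x)\}/(2+N)$ and returns $0$ otherwise. It has total budget $(N,0)$. Apply Proposition~\ref{prop:stable} to its simulations, and let $\gamma\to0$. This gives
\[
1+NP_\theta(E)\le e^{Nt}\{1+NP_{\theta'}(E)\}\quad\text{for all }N>0.
\]
Comparing derivatives at $N=0$ shows that $\TV(P_\theta,P_{\theta'})\le t$. The reverse inequality always holds.

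Conversely, assume \eqref{eq:tvsuff}. By \eqref{eq:lip}, a simulation on a $\tau$-net of the model is a simulation on the whole model, with an extra error of at most $2(N+\Delta)\tau$. We may therefore assume that the model is finite. Let $\bar P$ be the average of its members. Let $\psi_\theta=dP_\theta/d\bar P$, and let $f_\theta$ be the density of $P_\theta\circ T^{-1}$ with respect to $\bar P\circ T^{-1}$. Then $f_\theta(T)=\Eb_{\bar P}[\psi_\theta\mid T]$, and \eqref{eq:tvsuff} reads
\[
\int(\psi_\theta-\psi_{\theta'})_+\,d\bar P=\int_{\{f_\theta(T)>f_{\theta'}(T)\}}(\psi_\theta-\psi_{\theta'})\,d\bar P.
\]
This forces $\psi_\theta\le\psi_{\theta'}$ almost everywhere on $\{f_\theta(T)\le f_{\theta'}(T)\}$. Also, $\psi_\theta=0$ almost everywhere on $\{f_\theta(T)=0\}$. So, for almost every $x$, the origin and the finitely many points $(f_\theta(T(x)),\psi_\theta(x))$ lie on the graph of a non-decreasing function. Let $H(x,\cdot)$ interpolate them linearly, and continue it with slope one after the last point.

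For a probability density $f$ with respect to $\bar P\circ T^{-1}$, define $Lf(x)=H(x,f(T(x)))$. Then $Lf_\theta=\psi_\theta$. The interpolation weights depend on $x$ only through $T(x)$, so $\Eb_{\bar P}[Lf\mid T]=f(T)$. In particular, $Lf$ is a probability density. By monotonicity,
\[
|Lf-Lf'|=\operatorname{sign}\{f(T)-f'(T)\}\,(Lf-Lf').
\]
Conditioning on $T$ gives $\TV(Lf,Lf')=\TV(f,f')$. Hence $f\mapsto\Mc[Lf]$ is $(N,\Delta)$-stable, and Lemma~\ref{lem:hist} with $\alpha=0$ provides the simulation.
\end{proof}

\end{document}
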